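# Feature Manipulation in Nearly Linear Dimension and over Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Bubeck and Gunasekar proved that data augmentation lets a two-layer convolutional network learn rare features that it would otherwise bypass by memorizing noise. Their theorems require dimension $d\gg n^2K^2$, for $n$ samples and $K$ features, and stop when the training set is first fitted. We analyze the same model with $d\gg nK$ when there is no augmentation, and allow $n\gg d$ when there is. We show that a feature is learned while the data is being fitted once it occurs more than $(1+o(1))\sigma^q$ times, and not if it occurs fewer than $(1-o(1))\sigma^q$ times. Here $\sigma$ is the noise level and $q$ is the degree of the activation. Rarer features are also learned, but only after an exponentially long delay, whose exponent we determine up to logarithmic factors at logarithmic width. As a consequence, at $d=n\,\mathrm{polylog}(n)$ augmentation can remove a constant test error without adding a single sample.

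## 1 Introduction

A network can fit a training example by finding the feature that explains its label, or by memorizing something peculiar to that example. Think of handwritten digits, most of which slant to the right. The few that slant to the left may be memorized before the network finds what they share. Randomly changing the slant makes both styles common, and may reverse the outcome of this race.

Shen, Bubeck and Gunasekar [SBG22] made this picture rigorous in a version of the multi-view model of [AL20], and left two questions. First, their proof bounds the interactions between samples one pair at a time, which forces $d\gg n^2$. They conjectured that $d\gg n$ suffices. Second, they did not determine whether longer training recovers the rare features.

**Contributions.** We keep their data model, network and algorithm.

1. *Dimension.* Without augmentation, $d\ge nK\,\mathrm{polylog}$ suffices. With their augmentation, $d\ge K^2\sigma^{q+1}\,\mathrm{polylog}$ suffices, a condition in which $n$ enters only through logarithms.
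2. *A sharp cutoff.* The critical number of occurrences of a feature is $(1+o(1))\sigma^q$. The order $\sigma^q$ was identified in [SBG22]. The exact constant shows that even a constant-factor rebalancing can decide whether a feature is learned.
3. *Long training.* A subcritical feature seen $n_k$ times is classified at chance level until time $\exp(\widetilde\Theta(\sigma^2\sigma_0^{2-q}/n_k))$, and is then learned. Here $\sigma_0$ is the initialization scale and the width is logarithmic. With augmentation, polynomial time suffices.

Up to logarithmic factors, our assumptions also include the whole parameter range of [SBG22]. The results have the following limits.

- For the $K$-fold augmentation of [SBG22], with $K$ polylogarithmic, we reach $d=n\,\mathrm{polylog}$ only when $\sigma^{q+1}=\widetilde O(n)$. At the strongest noise, $\sigma^q\approx n$, we need $d\gg n^{1+1/q}$. That part of their conjecture remains open.
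- The factors written as polylog are polynomials in $1/(\sigma_0\sigma)$ and in the logarithm of the training time. We have not optimized their degree. The $n^2$ bound of [SBG22] likewise loses powers of $1/(\sigma_0\sigma)$.
- We treat full-batch gradient descent, and we report no experiments.

**Related Work.** Feature-learning analyses now exist for Mixup [ZCLG23], for Cutout and CutMix [OY24], and for more general augmentations [LPTZ25]. The closest is that of Oh and Yun [OY24]. For a smoothed leaky ReLU and $n\ll\sqrt d$, they show that rare features remain unlearned for polynomially many steps. With a single feature, Cao et al. [CCBG22] locate the transition to memorization up to logarithmic factors, and Kou et al. [KCCG23] treat ReLU. Both assume at least $d\gg n^2$.

Karhadkar et al. [KGMMN24] reach $d=\Omega(n)$ for fully connected leaky ReLU networks with the hinge loss. They use approximate margin maximization, which does not track the order in which features are learned. Xiang and Chakraborty [XC26] study filter alignment on patch data, but not test error. Our delayed learning is a form of grokking (compare [LJL+24]), and it rests on the logarithmic growth of margins familiar from [SHN+18].

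Our proof borrows leave-one-out trajectories from [MWCC20]. It also measures time by accumulated gradient, as is done for diagonal linear networks [WGL+20].

**Notation.** Let $D=nd$ and $L=\log D$. Tildes hide powers of $L$. Asymptotic notation refers to $d\to\infty$, uniformly over the allowed parameters, with $q$ and $\delta$ fixed. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 2 A model for feature manipulation

Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal features, also called views, and let $\rho$ be a distribution on $[K]$.

**Definition 1** ([SBG22]). A sample has a uniform label $y\in\{\pm1\}$, a view $k\sim\rho$, and $P$ patches in $\mathbb R^d$. One patch is $yv_k$. One is an independent noise vector $\xi\sim\mathcal N(0,\sigma^2I_d/d)$. Every other patch has the form $-\alpha_pyv_{k_p}$ with $0\le\alpha_p\le\alpha$.

We allow arbitrary choices of $\alpha_p$ and $k_p$. We draw $n$ independent samples.

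**Data augmentation.** Let $T_0=I,T_1,\dots,T_{K-1}$ be orthogonal maps, applied to every patch, such that
$$T_lv_k=v_{k+l}\quad(\text{indices mod }K),\qquad \operatorname{tr}(T_l^\top T_{l'})=0\quad(l\ne l').$$
The trace condition holds for coordinate permutations no two of which agree at any coordinate, which is the property used in [SBG22]. We consider two settings for the training set, whose size we call $N$.

- In the *independent setting*, $N=n$ and we train on the original samples.
- Under *full augmentation*, $N=nK$ and we train on all $K$ transforms of every sample.

*Random augmentation* replaces each sample by one uniformly chosen transform. It is the independent setting with uniform $\rho$.

For training point $i$, write $k_i$ for its view and $z_i=y_i\xi_i$. Let $I_k=\{i:k_i=k\}$ and $n_k=|I_k|$. Under full augmentation, $n_k=n$.

### 2.1 Learning algorithm

For a constant $q\ge3$, the network is
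$$F(w,x)=\sum_{c=1}^C\sum_{p=1}^P\psi(w_c\cdot x_p),\qquad \psi(0)=0,\quad \psi'(z)=\min\{1,|z|^{q-1}\}.$$
We initialize $w_c(0)\sim\mathcal N(0,\sigma_0^2I_d)$ independently, and run gradient descent with step size $\eta$ on the average logistic loss. Put
$$\epsilon=\sigma_0\sigma,\qquad \mu=NK/d,\qquad \Delta=\sqrt\mu+\mu .$$

**Lemma 1** ($\mathcal G_{\rm init}$). Under Assumption 1 below, the following hold with probability at least $1-D^{-10}$.

1. For all $k$, $\sigma_0\le\max_cw_c(0)\cdot v_k$ and $\max_c|w_c(0)\cdot v_k|\le L\sigma_0$. The same holds for every $z_i$, with $\epsilon$ in place of $\sigma_0$.
2. $|z_i\cdot v_k|\le\sigma L/\sqrt d$ and $|z_i\cdot z_j-\sigma^2\mathbf 1_{i=j}|\le\sigma^2L/\sqrt d$ for all $i,j,k$.
3. The matrix $Z=[z_1,\dots,z_N]$ satisfies $\|Z^\top Z/\sigma^2-I\|_{\rm op}=O(L\Delta)$.
4. The singular values of $[w_1(0),\dots,w_C(0)]$ lie in $[\sigma_0\sqrt d/2,\,2\sigma_0\sqrt d]$.

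### 2.2 The argument in brief

The noise vectors of the other samples push on $w_c\cdot z_i$ through $N$ terms of size $d^{-1/2}$. We need these terms to cancel, although their coefficients depend on the data. A direct leave-one-out comparison is too weak. A small perturbation shifts the moment at which a feature is learned, and this changes the gradients of all its samples together.

We therefore treat the feature coordinates $w_c\cdot v_k$ as an external input. For each fixed input path, the remaining dynamics is stable. We prove cancellation simultaneously for all input paths of bounded variation, a class with small Gaussian width. Only then do we substitute the path that gradient descent produces.

## 3 Overview of the dynamics

This section is informal. The proofs are in the appendix.

### 3.1 When a view wins the race...

Let $s_i$ be the accumulated loss derivative of sample $i$, in suitable units. If interactions are ignored, $w_c\cdot z_i$ follows $x'=\psi'(x)$ for time $s_i$. The coordinate $w_c\cdot v_k$ follows the same equation for time $\sigma^{-2}\sum_{i\in I_k}s_i$. Along a direction $u$, the leading channel becomes large after time about
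$$H(u)=\frac{(\max_cw_c(0)\cdot u)^{2-q}}{q-2}.$$
Thus sample $i$ supplies $H(z_i)$ before it is memorized, while view $k$ needs a total of $\sigma^2H(v_k)$. With $\bar H_k$ the average of $H(z_i)$ over $I_k$, define
$$n_k^\star=\frac{\sigma^2H(v_k)}{\bar H_k},\qquad \Gamma_k=\frac{\sigma^2H(v_k)}{n_k}.\tag{1}$$
If $n_k=0$, set $n_k^\star=\sigma^q$ and $\Gamma_k=\infty$. The view wins when $n_k>n_k^\star$. Gaussian maxima concentrate, so $n_k^\star\approx\sigma^q$.

### 3.2 ... and how long it waits if it loses

After sample $i$ is memorized, $s_i$ keeps growing, but only like $\log t$. A rare view needs the average of its $s_i$ to reach $\Gamma_k$. It therefore waits for a time exponential in $\Gamma_k$.

## 4 Main Results

We follow training for all steps $t$ with $\eta t\le e^M$, where $M\ge3L$ is a free parameter. Let $Q=\epsilon^{2-q}+M$, and let $\gamma$ be a sufficiently large absolute constant.

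**Assumption 1.** The dimension $d$ is sufficiently large, and:

1. The width satisfies $C\ge200L$.
2. The noise satisfies $CL\le\sigma\le n^{1/q}$.
3. The initialization satisfies $\epsilon\le1/(CL^2)$.
4. The feature noise and step size satisfy $P(\alpha M)^q\le1/d$ and $\eta\le1/(C\sigma^3d)$.
5. At least one of the following holds:
   - **(A)** $d\ge Q^\gamma nK$ in the independent setting, or $d\ge Q^\gamma K^2\sigma^{q+1}$ under full augmentation;
   - **(B)** $d\ge(CL^3QN/\epsilon)^2$.

Alternative (A) is the new regime. If $1/\epsilon$ and $M$ are polylogarithmic, so is $Q^\gamma$. For polylogarithmic $C$ and $M$, alternative (B) reads $N\le\epsilon^{q-1}\sqrt d/\mathrm{polylog}$, which is the dimension condition of [SBG22]. Their other assumptions give Conditions 1–4 up to logarithmic factors, for a small step size.

Let $\overline T$ be the first step at which every training margin is at least $1$. Let
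$$\operatorname{err}_k(t)=\Pr[\,yF(w(t),x)\le0\mid x\text{ has view }k\,]$$
for a fresh sample, so that the test error is $\sum_k\rho_k\operatorname{err}_k(t)$.

**Theorem 2** (Training on independent samples). Fix $\delta\in(0,1)$ and suppose Assumption 1 holds in the independent setting. With probability at least $1-D^{-9}$,
$$L^{2-q}\sigma^q\le n_k^\star\le L^{q-2}\sigma^q,\qquad \Gamma_k=\widetilde\Theta\Big(\frac{\sigma^2\sigma_0^{2-q}}{n_k}\Big),\qquad \overline T=\widetilde\Theta\Big(\frac{n\,\sigma_0^{2-q}}{\eta\max\{\sigma^q,n_{\min}\}}\Big),$$
where $n_{\min}$ is the smallest nonzero $n_k$. On the same event, for all $k$ and all $t\le e^M/\eta$:

1. If $n_k\ge(1+\delta)n_k^\star$ and $t\ge\overline T$, then $\operatorname{err}_k(t)\le e^{-L^2}$.
2. If $n_k\le(1-\delta)n_k^\star$ and $\eta t\le e^{\delta\Gamma_k/2}$, then $\operatorname{err}_k(t)=\frac12\pm o(1)$. Here $\Gamma_k\ge L^2$, and this range of $t$ includes $\overline T$.
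3. If $n_k\le(1-\delta)n_k^\star$ and $\eta t\ge e^{5C\Gamma_k}$, then $\operatorname{err}_k(t)\le e^{-L^2}$.

Moreover, $n_k^\star/\sigma^q\to1$ in probability for each $k$.

**Theorem 3** (Training with full augmentation). Suppose Assumption 1 holds under full augmentation and $n\ge2L^{q-2}\sigma^q$. With probability at least $1-D^{-9}$, we have $\overline T=\widetilde\Theta(K\eta^{-1}\sigma_0^{2-q})$, and
$$\operatorname{err}_k(t)\le e^{-L^2}\qquad\text{for all }k\text{ and all }\overline T\le t\le e^M/\eta .$$

**Corollary 4** (A constant gap with no extra samples). Let $K=2$, $\rho=(\frac34,\frac14)$ and $\sigma^q=n/3$. Let $d=\lceil n(\log n)^{\gamma'}\rceil$ for a large constant $\gamma'=\gamma'(q)$. Take $C=\lceil200L\rceil$, $\epsilon=1/(CL^2)$, $M=3L$, and $\alpha,\eta$ as in Condition 4. With probability $1-o(1)$, the test error at $\overline T$ is $\frac18\pm o(1)$ without augmentation, and at most $e^{-L^2}$ with random augmentation.

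**Remark.** The example in [SBG22] has $q=3$, $\sigma_0=d^{-0.15}$, $\sigma=d^{0.1}$, $n=d^{0.33}$, $K=d^{0.06}$, $P=d$ and $\alpha=d^{-0.95}$, with half the mass spread evenly over the minor views. Take $C=\lceil200L\rceil$. Under (B), Theorem 2 applies with $M=d^{0.09}$ and Theorem 3 with $M=3L$. The minor views are learned at $\eta t=\exp(d^{0.08+o(1)})$ without augmentation, and by $\eta t=d^{0.21+o(1)}$ with it.

## References

- [AL20] Z. Allen-Zhu, Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- [AT07] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- [CCBG22] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- [KCCG23] Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
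- [KGMMN24] K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
- [LJL+24] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [LPTZ25] J. Li, J. Pan, K.-C. Toh, P. Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940.
- [MWCC20] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. arXiv:1711.10467.
- [OY24] J. Oh, C. Yun. Provable benefit of Cutout and CutMix for feature learning. arXiv:2410.23672.
- [SBG22] R. Shen, S. Bubeck, S. Gunasekar. Data augmentation as feature manipulation. ICML 2022. arXiv:2203.01572.
- [SHN+18] D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
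- [V18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [WGL+20] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT 2020.
- [XC26] W. Xiang, S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304.
- [ZCLG23] D. Zou, Y. Cao, Y. Li, Q. Gu. The benefits of Mixup for feature learning. arXiv:2303.08433.

# Appendix

## A Concentration tools

**(F1)** [LM00] If $X\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|_{\rm op}\le h$, then $\big|\|X\|^2-1\big|\le2\sqrt{ht}+2ht$ with probability at least $1-2e^{-t}$.

**(F2)** [V18] The unit sphere of $\mathbb R^m$ has a $\frac14$-net of size at most $9^m$. For symmetric $A$, $\|A\|_{\rm op}$ is at most twice the maximum of $|x^\top Ax|$ on this net.

**(F3)** (Sudakov–Fernique [AT07]) If separable centered Gaussian processes satisfy $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\sup X_a\le\mathbb E\sup Y_a$.

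**(F4)** (Borell–TIS [AT07]) If such a process is bounded and $\sup_a\mathbb EX_a^2\le h^2$, then $\Pr[\sup X_a>\mathbb E\sup X_a+th]\le e^{-t^2/2}$.

## B Additional notation

We condition on the views of the training points. Assumption 1 gives $Q\ge1/\epsilon\ge CL^2$ and $N\le D$. Under either alternative it gives $d\ge(CL^3Q/\epsilon)^2$, so $C/d=o(\epsilon^q)$.

Rescale time by $\tau=\eta\sigma^2t/N$ and interpolate $w$ linearly between steps. The horizon is $\tau_{\max}=e^M\sigma^2/N\le e^M$. Write
$$a_{kc}=w_c\cdot v_k,\qquad b_{ic}=w_c\cdot z_i,\qquad m_i=y_iF(w,x_i),\qquad \lambda_i=\lambda(m_i),$$
where $\lambda(m)=1/(1+e^m)$. Note that $|\lambda'|\le\lambda$. Define the remainder $e_c$ by
$$\dot w_c=\sigma^{-2}\sum_i\lambda_i\big[\psi'(a_{k_ic})v_{k_i}+\psi'(b_{ic})z_i\big]+e_c.\tag{2}$$
It collects the feature noise and the discretization error.

A *direction* is one of the vectors $z_i$ or $v_k$. The direction $z_i$ has *scale* $\epsilon$ and *clock* $s_i(\tau)=\int_0^\tau\lambda_i$. The direction $v_k$ has scale $\sigma_0$ and clock $r_k=\sigma^{-2}\sum_{i\in I_k}s_i$. With $\bar s_k$ the average of $s_i$ over $I_k$, (1) gives
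$$r_k/H(v_k)=\bar s_k/\Gamma_k,\qquad \bar H_k/\Gamma_k=n_k/n_k^\star.\tag{3}$$

For a direction $u$ with scale $\kappa$ and clock $s$, put $x_c=w_c\cdot u$. Define its output, peak and drift by
$$G(u)=\sum_c\psi(x_c),\qquad x^*(\tau)=\max_{c,\ \tau'\le\tau}|x_c(\tau')|,\qquad f_c=\dot x_c-\dot s\,\psi'(x_c).$$
On $\mathcal G_{\rm init}$ we have $x^*\ge\kappa$ and
$$CL\le\frac{(L\kappa)^{2-q}}{q-2}\le H(u)\le\frac{\kappa^{2-q}}{q-2}.\tag{4}$$

Let $\theta=1/(CL)$. The run is *decoupled up to $\tau_1$* if, for every direction, every channel and every $\tau\le\tau_1$,
$$\int_0^\tau|f_c|\le\theta\min\{1,x^*(\tau)\}.\tag{5}$$

## C Proof of the initialization conditions in Lemma 1

Index the training points by pairs $(i,l)$ of an original sample and a transform. In the independent setting only $l=0$ occurs. For a unit vector $x\in\mathbb R^N$, the vector $Zx/\sigma$ is Gaussian with covariance
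$$\Sigma=d^{-1}\sum_iB_iB_i^\top,\qquad B_i=\sum_lx_{il}T_l .$$
The trace condition gives $\operatorname{tr}\Sigma=1$. Also
$$\|\Sigma\|_{\rm op}\le d^{-1}\sum_i\Big(\sum_l|x_{il}|\Big)^2\le\min\{K,|\operatorname{supp}x|\}/d .$$
Now (F1) with $t=3N+20L$, together with (F2), gives item 3. Applying (F1) with $t=20L$ to basis vectors and normalized sums of two basis vectors, and polarizing, gives the second part of item 2. The first part is a Gaussian tail bound. Item 4 follows from the same net argument with $\Sigma=I/d$ and $t=3C+20L=o(d)$.

Given data satisfying item 2, the variables $w_c(0)\cdot u$, $c\in[C]$, are independent Gaussians with standard deviation $(1+o(1))\kappa$. All of them fall below $\kappa$ with probability at most $0.85^C\le D^{-30}$. One exceeds $L\kappa$ in absolute value with probability at most $2Ce^{-L^2/3}$. A union bound gives item 1. ∎

## D Proof of the Main Results

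### D.1 Dynamics of features and noise

The following lemmas hold in both settings and are proved in Appendix E. Lemmas 5–7 assume $\mathcal G_{\rm init}$. Lemmas 6 and 7 also assume that the run is decoupled up to some $\tau_1\le\tau_{\max}$, and their conclusions hold on $[0,\tau_1]$.

**Lemma 5** (Remainder). As long as all $|a_{kc}|\le2M$, feature noise contributes $O(C/d)$ to any training or test margin, and $\|e_c\|=O(\sigma^{-2}d^{-1}\sum_i\lambda_i)$.

**Lemma 6** (One direction). Each direction has a nondecreasing function $X$, with $X(0)=\max_cx_c(0)$ and $\dot X\le\dot s$, such that:

- (a) $X\le2s+1$, $\ s\le(1+o(1))(H+X)$, and $x^*\le X+1$.
- (b) $\psi(X)-o(1)\le G\le CX+o(1)$, and $G$ never falls more than $o(1)$ below an earlier value.
- (c) For fixed $\delta>0$, if $s\le(1-\delta)H$, then $x^*=O(L\kappa)$ and $G=o(1)$.
- (d) If $G\le2$, then $s\le(1+o(1))H$.

Let $\chi=1$ in the independent setting and $\chi=\sigma^q/n$ under full augmentation.

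**Lemma 7** (Bounds on the clocks).

- (a) $|a_{kc}|\le2M$, $\ m_i=G(v_{k_i})+G(z_i)+o(1)$, and $\tau\lambda_i\le2s_i$.
- (b) $s_i\le(1+o(1))(H(z_i)+\log(1+\tau))\le2Q$.
- (c) If $\bar s_k\le\frac12\min_jH(z_j)$, then $s_i\le2\bar s_k$ for all $i\in I_k$.
- (d) $s_i\le4Q^2\chi$.

**Lemma 8** (Decoupling). With probability at least $1-D^{-9}$, the event $\mathcal G_{\rm init}$ holds, the run is decoupled up to $\tau_{\max}$, and $\|w_c(\tau)-w_c(0)\|\le\theta\sigma_0\sqrt d$ for all $c$ and $\tau\le\tau_{\max}$.

**Lemma 9** (Test error). On the event of Lemma 8, $G(v_k)\ge\frac14$ implies $\operatorname{err}_k\le e^{-L^2}$. For fixed $\delta>0$, $r_k\le(1-\delta)H(v_k)$ implies $\operatorname{err}_k=\frac12\pm o(1)$.

### D.2 Proof of the main results from the lemmas

We treat both settings together, on the event of Lemma 8. The bounds on $n_k^\star$ and $\Gamma_k$ follow from (4). If $n_k=0$, then $r_k=0$ and Lemma 9 applies at all times. So let $n_k\ge1$.

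*Fitting time.* Let $i\in I_k$. Every $s_j$ is at most $\tau$. By (3) and Lemma 6(c), $m_i=o(1)$ while $\tau\le\frac12\min\{H(z_i),\Gamma_k\}$.

Conversely, suppose $m_i(\tau)<1$. By Lemma 6(b), $m_i\le1+o(1)$ on $[0,\tau]$. Hence $\lambda_i\ge\frac14$ there, and $\tau\le4s_i$. Both outputs of sample $i$ are at most $2$, so Lemma 6(d) gives $s_i\le2H(z_i)$ and $\bar s_k\le2\Gamma_k$. If $4\Gamma_k\le\min_jH(z_j)$, Lemma 7(c) also gives $s_i\le4\Gamma_k$. In either case $\tau=\widetilde O(\min\{\epsilon^{2-q},\Gamma_k\})$.

Maximizing over $i$ and returning to steps gives
$$\eta\overline T=\widetilde\Theta\big(N\sigma_0^{2-q}/\max\{\sigma^q,n_{\min}\}\big).$$
The bound $\tau\le8H(z_i)$ also shows that $\eta\overline T\le D^3\le e^M$.

*Frequent views.* Let $n_k\ge(1+\delta)n_k^\star$, and suppose $G(v_k)<\frac12$ at step $\overline T$. Then $G(z_i)\ge\frac14$ for every $i\in I_k$. Lemma 6(c) gives $s_i\ge(1-o(1))H(z_i)$. By (3), $r_k\ge(1+\delta-o(1))H(v_k)$, which contradicts Lemma 6(d). Thus $G(v_k)\ge\frac12$ at $\overline T$, and $G(v_k)\ge\frac14$ afterwards. Lemma 9 gives item 1.

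Under the hypothesis of Theorem 3, $n_k=n\ge2n_k^\star$ for every $k$. This proves Theorem 3.

*Rare views, before the delay ends.* Let $n_k\le(1-\delta)n_k^\star$. By (3) and (4), $CL\le\bar H_k\le(1-\delta)\Gamma_k$. In particular $\Gamma_k\ge L^2$ and $\eta\overline T\le e^{\delta\Gamma_k/2}$. If $\eta t\le e^{\delta\Gamma_k/2}$, then $\tau\le\eta t$ and Lemma 7(b) give $\bar s_k\le(1-\delta/3)\Gamma_k$. Lemma 9 gives item 2.

*Rare views, after the delay.* Suppose $G(v_k)<\frac14$ at step $t$. By Lemma 6(d), some $i\in I_k$ has $s_i\le2\Gamma_k$. Lemma 6(a,b) then gives
$$m_i\le1+C(4\Gamma_k+1).$$
On the other hand $m_i\ge-o(1)$, so Lemma 7 gives $e^{-m_i}/3\le\lambda_i\le4Q/\tau$. Hence $m_i\ge\log(\eta t)-3L$. Together these force $\log(\eta t)<5C\Gamma_k$. With Lemma 9, this proves item 3.

*The constant in the cutoff.* Let $\Xi$ be the maximum of $C$ independent standard Gaussians, and let $\ell=\sqrt{2\log C}$. Then $\Xi/\ell\to1$ in probability, and $\Pr[\Xi\le\ell/2]\le e^{-\sqrt C}$ for large $C$. Therefore
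$$\mathbb E\big[\,|(\ell/\Xi)^{q-2}-1|\,\mathbf 1_{\Xi\ge1/2}\big]\to0 .$$
Each variable $\max_cw_c(0)\cdot z_i/(\sigma_0\|z_i\|)$ has the law of $\Xi$. On $\mathcal G_{\rm init}$ it is at least $\frac12$, and $\|z_i\|=(1+o(1))\sigma$. Markov's inequality gives $(q-2)(\epsilon\ell)^{q-2}\bar H_k\to1$ in probability. Likewise $(q-2)(\sigma_0\ell)^{q-2}H(v_k)\to1$. By (1), $n_k^\star/\sigma^q\to1$. This proves Theorem 2.

*Corollary 4.* Here $Q$ is polylogarithmic, so (A) holds for large $\gamma'$. With probability $1-o(1)$, both cutoffs are $(\frac13+o(1))n$. The counts are $(\frac34+o(1))n$ and $(\frac14+o(1))n$ without augmentation, and both are $(\frac12+o(1))n$ with random augmentation. Apply Theorem 2 with $\delta=\frac15$. ∎

## E Deferred Proofs of the Lemmas in Appendix D

### E.1 Proofs of Lemmas 5, 6, 7 and 9

**Proof of Lemma 5.** We have $|\psi(z)|\le|z|^q$, $\psi'(z)\le|z|^{q-1}$, and $|\psi''(z)|\le q|z|^{q-2}$ almost everywhere. By Condition 4, feature noise contributes $O(1/d)$ per channel to the margin, to its gradient, and to the Lipschitz constant of that gradient.

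Thus $\nabla_{w_c}m_i$ has norm $O(\sigma)$ and is $O(\sigma^2)$-Lipschitz. Within one step, each $w_c$ moves by $O(\eta\sigma)$. So $\nabla_{w_c}m_i$ changes by $O(\eta\sigma^3)$, and $\lambda_i$ changes by a factor $1+O(\eta C\sigma^2)$. Their product changes by $O(\eta C\sigma^3\lambda_i)=O(\lambda_i/d)$. Summing over $i$ bounds $e_c$. ∎

**Proof of Lemma 6.** Put $\hat x_c=x_c-\int_0^\tau f_c$ and $X=\max_c\hat x_c$. Each $\hat x_c$ has derivative $\dot s\,\psi'(x_c)\in[0,\dot s]$. Hence $-L\kappa\le\hat x_c\le X$ and $X\ge\kappa$. By (5),
$$x^*\le\max\{X,L\kappa\}+\theta\min\{1,x^*\}.\tag{6}$$
In particular $x^*\le X+1$ and $x^*\le2LX$. It follows that $|x_c-\hat x_c|\le\min\{\theta,2L\theta X\}$.

A maximizing channel therefore has $x_c=(1+o(1))X$, so $\dot X=(1+o(1))\dot s\,\psi'(X)$ almost everywhere. Integrating,
$$s=(1+o(1))\int_{X(0)}^X\frac{dz}{\psi'(z)} .$$
The integral lies between $X-1$ and $H+X$, which proves (a). It is also at least $H\,(1-(X(0)/X)^{q-2})$. So $s\le(1-\delta)H$ forces $X=O(L\kappa)$. Then (6) and $C(L\kappa)^q=o(1)$ prove (c).

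The sum $\sum_c\psi(\hat x_c)$ is nondecreasing and lies between $\psi(X)-C(L\kappa)^q$ and $CX$. It differs from $G$ by at most $C\theta=o(1)$. This proves (b). Finally, $G\le2$ forces $X\le4$, and (d) follows from (a) and (4). ∎

**Proof of Lemma 7.** While all $|a_{kc}|\le2M$, Lemma 5 gives the formula for $m_i$. By Lemma 6(b), $\lambda_i\le e^{2-X}$ for each of the two directions of sample $i$.

For $v_k$ this gives $\frac d{d\tau}e^X\le e^2N/\sigma^2$. Hence $X\le M+3$ and $x^*\le M+4<2M$. By continuity, the bound $2M$ is never reached. Since $m_i$ never drops by more than $o(1)$, we have $\lambda_i(\tau)\le2\lambda_i(\tau')$ for $\tau'\le\tau$. Integrating over $\tau'$ completes (a).

For $z_i$ we get $\frac d{d\tau}e^X\le e^2$, so $X\le2+\log(1+\tau)$. Lemma 6(a) gives (b).

For (c), choose $j\in I_k$ with $s_j(\tau)\le\bar s_k(\tau)$. By Lemma 6(c), $G(z_j)=o(1)$ on $[0,\tau]$. So $m_j\le m_i+o(1)$ and $\lambda_i\le2\lambda_j$ there. Now integrate.

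In the independent setting, (d) follows from (b). Under full augmentation, Lemma 6(a) and $X\le M+3$ give $r_k\le2\sigma^{q-2}Q$, that is, $\bar s_k\le2Q\chi$. If $2Q\chi\le1$, use (c). Otherwise $s_i\le2Q\le4Q^2\chi$. ∎

**Proof of Lemma 9.** By Lemmas 1 and 8, the singular values of $[w_1,\dots,w_C]$ lie in $[\sigma_0\sqrt d/3,\,3\sigma_0\sqrt d]$. For fresh noise $z$, the Gaussian vector $(w_c\cdot z)_c$ thus has covariance between $\epsilon^2I/9$ and $9\epsilon^2I$. The test margin is
$$G(v_k)+Y+O(C/d),\qquad Y=\sum_c\psi(w_c\cdot z).$$
Except with probability $2Ce^{-2L^2}\le e^{-L^2}$, we have $|Y|\le C(6L\epsilon)^q=o(1)$. This proves the first claim.

In the second case, Lemma 6(c) shows that the margin differs from $Y$ by at most
$$h=O\big(C(L\sigma_0)^q+C/d\big)=o(\epsilon^q).$$
Given the other coordinates, $w_1\cdot z$ is Gaussian with standard deviation at least $\epsilon/3$. The preimage under $\psi$ of an interval of length $2h$ has length $O(h^{1/q})=o(\epsilon)$. Hence $\Pr[|Y|\le h]=o(1)$. Since $Y$ is symmetric, the error is $\frac12\pm o(1)$. ∎

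### E.2 Proof of Lemma 8: reduction and case (B)

Let $\tau_1\le\tau_{\max}$ be the largest time up to which the run is decoupled. It suffices to prove, on $[0,\tau_1]$, the displacement bound and (5) with $\theta/2$ in place of $\theta$. Continuity then forces $\tau_1=\tau_{\max}$.

Suppose (B) holds. By (2), Lemma 1 and Lemma 5, every drift is $O(\kappa L\epsilon^{-1}d^{-1/2}\sum_j\lambda_j)$, and $\|\dot w_c\|=O(\sigma^{-1}\sum_j\lambda_j)$. Since $\sum_js_j\le2NQ$, their integrals are $o(\theta\kappa)$ and $o(\theta\sigma_0\sqrt d)$. This is the pairwise estimate of [SBG22], and it settles case (B).

From now on assume (A). We may assume $K\le N$, since otherwise (A) implies (B).

### E.3 A surrogate system and its stability

Write $U\preceq U'$ if $U\le Q^{O(1)}U'$, with an absolute exponent that does not depend on $\gamma$. In particular $C,L,M,1/\epsilon\preceq1$. Put $\nu=Q^{-\gamma/2}$. We choose $\gamma$ last, so a quantity $\preceq\nu$ can be made smaller than any prescribed power of $1/Q$.

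By Lemma 7, on $[0,\tau_1]$,
$$\lambda_i\le\bar\lambda(\tau):=\min\{1,8Q^2\chi/\tau\},\qquad\text{and}\qquad S:=\int_0^{\tau_{\max}}\bar\lambda\le Q^4\chi .$$
Let $A_k=6Q\min\{1,\sqrt{1+n_k}/\sigma\}$. Then $\sigma\sum_kA_k\le6Q\min\{K\sigma,\sqrt{2NK}\}$. Under full augmentation, $\chi\mu=K^2\sigma^q/d$ and $\chi\le1$. Thus (A) gives
$$S\Delta\preceq\nu,\qquad \sigma\sum_kA_k\preceq\nu\sqrt d,\qquad\text{and, under full augmentation,}\quad S\mu\preceq\nu/\sigma.\tag{7}$$

Let $\mathcal A$ be the set of absolutely continuous paths $a:[0,\tau_{\max}]\to\mathbb R^{K\times C}$ with
$$|a_{kc}(0)|+\int|\dot a_{kc}|\le A_k\qquad\text{for all }k,c.$$
The true feature path, frozen after $\tau_1$, belongs to $\mathcal A$. Indeed $|a_{kc}(0)|\le1/\sigma\le A_k/6$. Its monotone part $\int\dot r_k\psi'(a_{kc})$ is at most $\min\{2M+2,\,2Qn_k/\sigma^2\}\le A_k/3$. By (5), its peak is then at most $A_k$, and the drift adds at most $\theta A_k$ to the variation.

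Decompose $z_i=\sum_k\zeta_{ik}v_k+\sigma g_i$, with $g_i$ orthogonal to all features. Let $E_{ij}=g_i\cdot g_j-\mathbf 1_{i=j}$, so that $E=(Z^\top Z-\zeta\zeta^\top)/\sigma^2-I$. Call a pair $(E,\zeta)$ *admissible* if
$$\|E\|_{\rm op}\le Q\Delta,\qquad |\zeta_{ik}|\le\sigma L/\sqrt d\quad\text{for all }i,k.$$
On $\mathcal G_{\rm init}$ the true pair is admissible. Also $|E_{ij}|\le2L/\sqrt d$, because $K\le\nu\sqrt d$.

For $b\in\mathbb R^{N\times C}$ and $a\in\mathbb R^{K\times C}$, define
$$\mathsf V_{ic}(\tau,b,a)=\min\Big\{\bar\lambda(\tau),\ \lambda\Big(\sum_{c'}\psi(a_{k_ic'})+\sum_{c'}\psi(b_{ic'})\Big)\Big\}\,\psi'(b_{ic}).$$
Its entries lie in $[0,\bar\lambda]$. Since $|\lambda'|\le\lambda$,
$$\|\mathsf V(\tau,b,a)-\mathsf V(\tau,b',a')\|\preceq\bar\lambda\Big(\|b-b'\|+\Big(\sum_kn_k\|a_k-a_k'\|^2\Big)^{1/2}\Big).\tag{8}$$

Grönwall's inequality would lose a factor exponential in $S$. The next lemma loses only a polynomial.

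**Lemma 10** (One sample). There is an absolute constant $\gamma_0$ with the following property. Let $\Lambda(\tau,m)\in[0,\bar\lambda(\tau)]$ be nonincreasing and $\bar\lambda(\tau)$-Lipschitz in $m$. Let $b,b'\in\mathbb R^C$ start at the same point and solve
$$\dot b_c=\Lambda\Big(\tau,\sum_{c'}\psi(b_{c'})\Big)\psi'(b_c)+f_c,$$
with forcings $f$ and $f'$ respectively. If $\int\|f\|\le Q^{-\gamma_0}$, then $\|b(\tau)-b'(\tau)\|\preceq\int_0^\tau\|f-f'\|$.

*Proof.* Let $\Phi_s$ be the flow of $x'=\psi'(x)$. We first show that $\Phi$ and $1/\partial_x\Phi$ are $Q^{O(1)}$-Lipschitz on $[0,Q^4]\times\mathbb R$, and that $1/\partial_x\Phi\preceq1$.

Let $x_0=(2^qQ^4)^{-1/(q-2)}$. For $|x|\le x_0$,
$$\Phi_s(x)=x\,h^{-1/(q-2)},\qquad \partial_x\Phi_s(x)=h^{-(q-1)/(q-2)},$$
where $h=1-(q-2)s\operatorname{sign}(x)|x|^{q-2}\in[\frac12,\frac32]$. The claims hold in this range because $q\ge3$.

For $|x|\ge x_0$, monotonicity of the flow gives $|\Phi_s(x)|\ge x_0/2$. Thus $\psi'(x)$ and $\psi'(\Phi_s(x))$ both lie between $\Omega(Q^{-8})$ and $1$. The claims follow from $\partial_x\Phi_s(x)=\psi'(\Phi_s(x))/\psi'(x)$ and the Lipschitz continuity of $\psi'$.

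Now let $s=\int\Lambda\le S$ be the clock along $b$, and write $b_c=\Phi_s(x_c)$. Then
$$\dot x_c=\frac{f_c}{\partial_x\Phi_s(x_c)},\qquad \dot s=\Lambda\Big(\tau,\sum_c\psi(\Phi_s(x_c))\Big).$$
Define $s',x'$ in the same way, and let $W=\sup_{[0,\tau]}\|x-x'\|$. The right side of the clock equation is nonincreasing in $s$. Hence $\frac d{d\tau}|s-s'|\preceq\bar\lambda\|x-x'\|$, and $|s-s'|\preceq W$. The equation for $x$ now gives
$$W\preceq\int_0^\tau\|f-f'\|+W\int_0^\tau\|f\| .$$
For large $\gamma_0$ the last term is absorbed on the left. Finally, $\|b-b'\|\preceq W$. ∎

Let $\operatorname{clip}$ truncate each entry of a matrix to absolute value at most $Q^{-\gamma_0-1}\bar\lambda(\tau)/S$. The *surrogate* for $(E,\zeta,a)$ is the solution of
$$\dot\beta=V+\operatorname{clip}(EV),\qquad V=\mathsf V(\tau,\beta+\zeta a,a),\qquad \beta_{ic}(0)=\sigma g_i\cdot w_c(0).\tag{9}$$
The right side is Lipschitz in $\beta$, so the solution exists and is unique.

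**Lemma 11** (Stability). Let $(E,\zeta)$ be admissible, let $a\in\mathcal A$, and let $(\beta,V)$ be the surrogate. Suppose $\beta'(0)=\beta(0)$ and $\dot\beta'=V'+f'$ on $[0,\tau]$, where
$$\|V'-\mathsf V(\cdot,\beta'+\zeta a,a)\|\le\bar\lambda\phi,\qquad \|f'-\operatorname{clip}(EV)\|\le\|E\|_{\rm op}\|V-V'\|+R .$$
Then
$$\|V(\tau)-V'(\tau)\|\preceq\bar\lambda(\tau)\Big(\phi(\tau)+\frac1S\int_0^\tau\bar\lambda\phi+\int_0^\tau R\Big).$$

*Proof.* Row $i$ of $\beta+\zeta a$ solves the equation of Lemma 10 with forcing $\operatorname{clip}(EV)_i+(\zeta\dot a)_i$. By (7), this forcing has integral at most $\sqrt C\,Q^{-\gamma_0-1}+Q^{O(1)}\nu\le Q^{-\gamma_0}$.

Row $i$ of $\beta'+\zeta a$ solves the same equation, with forcing equal to row $i$ of $f'+\zeta\dot a+V'-\mathsf V(\cdot,\beta'+\zeta a,a)$. Lemma 10 and Minkowski's inequality give
$$\|\beta(\tau)-\beta'(\tau)\|\preceq\int_0^\tau\big(\|E\|_{\rm op}\|V-V'\|+R+\bar\lambda\phi\big).$$
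By (8), $\|V-V'\|\preceq\bar\lambda(\|\beta-\beta'\|+\phi)$. Substitute this and take the supremum over $[0,\tau]$. Since $S\|E\|_{\rm op}\preceq\nu$, the term containing $\beta-\beta'$ is absorbed on the left. The conclusion follows from $1+\|E\|_{\rm op}\preceq1/S$. ∎

We use three consequences of Lemma 11.

*Changing the path.* Let $\omega_k=\sqrt{n_k}+\sigma\sqrt\mu$. Let $\pi_\tau$ be the probability measure with an atom of mass $\frac12$ at $\tau$ and density $\bar\lambda/(2S)$ on $[0,\tau_{\max}]$. Use (8) and $\|\zeta\|\preceq\sigma\sqrt\mu$ to bound $\phi$, and take $R=0$. This gives
$$\|V[a](\tau)-V[a'](\tau)\|\preceq\bar\lambda(\tau)\operatorname{dist}_\tau(a,a'),\qquad \operatorname{dist}_\tau(a,a')^2=\sum_{k,c}\omega_k^2\int(a_{kc}-a_{kc}')^2\,d\pi_\tau.\tag{10}$$

*Leaving out a sample.* Let $J$ index the copies of one original sample, so $|J|\le K$. Let $E^J$ be $E$ with these rows and columns set to zero. Let $V^J$ come from the surrogate for $(E^J,\zeta,a)$. Take $\phi=0$ and $R=\|\operatorname{clip}(E^JV^J)-\operatorname{clip}(EV^J)\|$. Treating rows inside and outside $J$ separately gives $R\le\sqrt{KC}\,\bar\lambda\,(S^{-1}+\|E\|_{\rm op})$. Hence
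$$\|V-V^J\|\preceq\bar\lambda\sqrt K.\tag{11}$$

*Leaving out a feature.* In the independent setting, let $\zeta^k$ be $\zeta$ with column $k$ set to zero. Under full augmentation, let $\zeta^k=0$. Let $V^k$ come from the surrogate for $(E,\zeta^k,a)$. Here $R=0$ and $\phi\preceq\|(\zeta-\zeta^k)a\|$. Write $a_k^*(\tau)=\max_{c,\tau'\le\tau}|a_{kc}(\tau')|$. Put $p_k=a_k^*$ in the independent setting and $p_k=K$ under full augmentation. Then
$$\|V-V^k\|\preceq\bar\lambda\,\sigma\sqrt{N/d}\;p_k.\tag{12}$$

### E.4 Cancellation for all feature paths

**Lemma 12.** Fix $\tau$. Suppose $U:\mathcal A\to\mathbb R^m$ satisfies $\|U(a)\|\le\sqrt N$ and $\|U(a)-U(a')\|\le\operatorname{dist}_\tau(a,a')$. For a standard Gaussian vector $g$, with probability at least $1-2D^{-100}$,
$$\sup_{a\in\mathcal A}|g\cdot U(a)|\preceq\sqrt{NK}.$$

*Proof.* Let $W_{kc}$ be independent Gaussian white noises with control measure $\pi_\tau$, and let $Y_a=\sum_{k,c}\omega_k\int a_{kc}\,dW_{kc}$. Its increments have variance $\operatorname{dist}_\tau^2$. Moreover,
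$$\int a_{kc}\,dW_{kc}=a_{kc}(0)\,W_{kc}([0,\tau_{\max}])+\int\dot a_{kc}(s)\,W_{kc}([s,\tau_{\max}])\,ds .$$
The process $s\mapsto W_{kc}([s,\tau_{\max}])$ is a Brownian motion observed at times in $[0,1]$. By Doob's inequality, its largest absolute value has mean at most $2$. So (7) gives
$$\mathbb E\sup_aY_a\le2C\sum_k\omega_kA_k\preceq\sqrt{NK}+\sqrt{\mu d}=2\sqrt{NK}.$$
Apply (F3), and then (F4) with $t=15\sqrt L$, to $g\cdot U$ and to $-g\cdot U$. ∎

Call a time $\tau$ *good* if, for all $a\in\mathcal A$, all blocks $J$, all $i\in J$, and all $k,c$,
$$\Big|\sum_{j\notin J}E_{ij}V^J_{jc}\Big|\preceq\bar\lambda\Delta,\qquad \Big|\sum_j\zeta_{jk}V^k_{jc}\Big|\preceq\bar\lambda\,\sigma\sqrt\mu.\tag{13}$$
The implicit exponents are those supplied by the next two paragraphs. By (10), it suffices to check a countable dense subset of $\mathcal A$, so this condition is measurable.

For the first bound, condition on $w(0)$, $\zeta$ and $(g_j)_{j\notin J}$. This determines $E^J$. It also determines the rows of $V^J$ outside $J$, which solve a closed system. The vector $g_i$ is still $\mathcal N(0,I/d)$ on the orthogonal complement of the features, and the sum equals $g_i\cdot\sum_{j\notin J}V^J_{jc}g_j$. Admissibility of $(E^J,\zeta)$ is determined by the conditioning and is implied by $\mathcal G_{\rm init}$. When it holds, (10) applies, and the matrix with columns $(g_j)_{j\notin J}$ has operator norm $\preceq1+\sqrt\mu$. After rescaling, Lemma 12 bounds the sum by $Q^{O(1)}\bar\lambda(1+\sqrt\mu)\sqrt{NK/d}=Q^{O(1)}\bar\lambda\Delta$.

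For the second bound, condition on $w(0)$, all $g_j$, and $\zeta^k$. This determines $V^k$ and the admissibility of $(E,\zeta^k)$, which again follows from $\mathcal G_{\rm init}$. The variables $(\zeta_{jk})_j$ are still independent $\mathcal N(0,\sigma^2/d)$. Under full augmentation this is because $T_lz\cdot v_k=z\cdot v_{k-l}$, so the copies of a sample contribute distinct coordinates. Now (10) and Lemma 12 give the bound.

By a union bound, $\Pr[\mathcal G_{\rm init}\text{ holds and }\tau\text{ is bad}]\le D^{-90}$ for each $\tau$. By Fubini's theorem, Markov's inequality and Lemma 1, with probability at least $1-D^{-9}$,
$$\mathcal G_{\rm init}\text{ holds}\qquad\text{and}\qquad\int_{\rm bad}\bar\lambda\le D^{-40}S.\tag{14}$$
The rest of the proof is deterministic on this event.

The rows of $E$ have norm $\preceq\sqrt{N/d}$, and the columns of $\zeta$ have norm $\preceq\sigma\sqrt{N/d}$. At good times, (11)–(13) and Cauchy–Schwarz give
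$$|(EV)_{ic}|\preceq\bar\lambda\big(\Delta+\sqrt{NK/d}+K/\sqrt d\big)\preceq\bar\lambda\Delta,$$
$$\sigma^{-2}|(\zeta^\top V)_{kc}|\preceq\bar\lambda\big(\Delta/\sigma+p_kN/d\big).$$
Since $S\Delta\preceq\nu$, the clipping is inactive at good times. At bad times the two left sides are at most $D\bar\lambda$ and $D\bar\lambda/\sigma$. Use (7), (14) and $\Delta\ge1/D$. For every $a\in\mathcal A$ and every $\tau$, we obtain
$$\int_0^\tau|(EV)_{ic}|\preceq\nu,\qquad \sigma^{-2}\int_0^\tau|(\zeta^\top V)_{kc}|\preceq\nu\big(\sigma^{-1}+a_k^*(\tau)\big),\tag{15}$$
and also $\int\|EV-\operatorname{clip}(EV)\|\preceq1$.

### E.5 Proof of Lemma 8: case (A)

Take $a$ to be the true feature path, frozen after $\tau_1$. This is allowed because (15) holds for all of $\mathcal A$ at once. On $[0,\tau_1]$, set $\beta'_{ic}=\sigma g_i\cdot w_c$ and $V'_{ic}=\lambda_i\psi'(b_{ic})$. Then $b=\beta'+\zeta a$, and (2) gives
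$$\dot\beta'_{ic}=V'_{ic}+(EV')_{ic}+\sigma g_i\cdot e_c .$$

We apply Lemma 11. Since $\lambda_i\le\bar\lambda$, the matrix $V'$ differs from $\mathsf V(\tau,b,a)$ only through feature noise. By Lemma 5, we may take $\phi\preceq\sqrt N/d\le\sqrt\mu$, and we have $\|e_c\|\preceq\bar\lambda\mu/\sigma^2$. Take
$$R=\|EV-\operatorname{clip}(EV)\|+\|(\sigma g_i\cdot e_c)_{i,c}\| .$$
Then $\int R\preceq1+(1+\sqrt\mu)S\mu\preceq1+\sqrt\mu$, and so
$$\|V-V'\|\preceq\bar\lambda(1+\sqrt\mu).$$
Replacing $V$ by $V'$ therefore changes $(EV)_{ic}$ by $\preceq\bar\lambda\Delta$, and changes $\sigma^{-2}(\zeta^\top V)_{kc}$ by $\preceq\bar\lambda\Delta/\sigma$. Thus (15) also holds for $V'$ on $[0,\tau_1]$.

The drifts of $v_k$ and $z_i$ in channel $c$ are, respectively,
$$\sigma^{-2}(\zeta^\top V')_{kc}+e_c\cdot v_k\qquad\text{and}\qquad (EV')_{ic}+\sigma g_i\cdot e_c+(\zeta\dot a)_{ic}.$$
By (7) and (15), their absolute integrals over $[0,\tau]$ are $\preceq\nu(\sigma^{-1}+a_k^*(\tau))$ and $\preceq\nu$. Recall that $\sigma^{-1}\le Q\sigma_0$, $\ 1\le Q\epsilon$, $\ a_k^*\le2M$ and $x^*\ge\kappa$. Each integral is therefore $\preceq\nu\min\{1,x^*(\tau)\}$. For large $\gamma$, this is (5) with $\theta/2$.

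Finally, split the displacement into its feature part and its orthogonal part. By (2) and (7),
$$\|w_c(\tau)-w_c(0)\|\preceq\sum_kA_k+\frac{(1+\sqrt\mu)\sqrt N\,S}{\sigma}+\frac{S\mu}{\sigma^2}\preceq\frac{\nu\sqrt d}{\sigma}.$$
For large $\gamma$ this is at most $\theta\sigma_0\sqrt d$. By the reduction in Section E.2, $\tau_1=\tau_{\max}$, and Lemma 8 follows. ∎
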